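\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Convexity Proof of the Matrix Finsler's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix Finsler's lemma of van Waarde and Camlibel characterizes, by a
scalar multiplier, when a quadratic matrix equality implies a quadratic
matrix inequality. It assumes that the equality is defined by a negative
semidefinite matrix, and that the inequality is concave, has no linear term
and holds strictly at one solution of the equality. This note gives a short
proof under exactly these assumptions. One application of convexity takes
the place of the congruence transformation and the Schur complement in the
original argument, and yields a formula for the multiplier. We also use the
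argument to recover a later extension of the lemma, and to write down a
multiplier for stabilization from informative noise-free data.
\end{abstract}

\section{Introduction}

Measured data rarely single out one dynamical system. A controller designed
from data must therefore work for a whole set of systems, and one would like
to express this requirement as a linear matrix inequality (LMI). For exact
data, such conditions were obtained in \cite{DePersis2020,vanWaarde2020}.
For noisy data, the paper \cite{vanWaarde2022} derives them from a matrix
S-lemma, whose Slater condition fails when the noise vanishes. To connect
the two settings, van Waarde and Camlibel \cite[Thm.~1]{vanWaarde2021}
proved a matrix version of Finsler's lemma \cite{Finsler1936}.

Their proof first establishes an inclusion between two kernels. It then
applies a congruence transformation, simplifies the transformed blocks by
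pseudo-inverse identities, and takes a Schur complement. The paper
\cite[Sec.~4]{vanWaarde2023} extends the lemma along the same lines,
allowing a linear term and relaxing strictness to a kernel condition. The
authors of \cite{Meijer2024} take another route: they prove a non-strict
Finsler's lemma for arbitrary symmetric matrices and deduce a matrix version
from it. For semidefinite constraints, a general criterion for the existence
of a multiplier was given earlier in \cite{Anstreicher2000}.

In this note we show that, once the kernel inclusion is known, the lemma
follows in one line from convexity of a quadratic form. The proof uses no
congruence transformation, no Schur complement test and no version of
Finsler's lemma or the S-lemma. The ingredients themselves are not new. We
obtain the kernel inclusion by the rank-one perturbation of
\cite{vanWaarde2021}. The convexity estimate is a form of Young's
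inequality, familiar in robust control from the easy direction of Petersen's
lemma \cite{Petersen1987,Bisoffi2022}. Our contribution is the observation
that this estimate replaces the rest of the argument.

\emph{Outline}: Section~\ref{sec:recap} states the lemma and
Section~\ref{sec:proof} proves it. Section~\ref{sec:ext} treats the
extension, and Section~\ref{sec:data} the application to exact data.

\section{Recap of the lemma and problem formulation}
\label{sec:recap}

\subsection{The matrix Finsler's lemma}

Throughout, $k,\ell\geq 1$ and $M,N\in\mathbb{R}^{(k+\ell)\times(k+\ell)}$
are symmetric matrices with blocks
$$
M=\begin{bmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{bmatrix},\qquad
N=\begin{bmatrix}N_{11}&N_{12}\\N_{12}^\top&N_{22}\end{bmatrix},
$$
where $M_{11}$ and $N_{11}$ are $k\times k$. For
$Z\in\mathbb{R}^{\ell\times k}$ we abbreviate
$$
M[Z]:=\begin{bmatrix}I\\Z\end{bmatrix}^\top M
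\begin{bmatrix}I\\Z\end{bmatrix},
$$
and similarly for $N$. The property of interest is
\begin{equation}\label{imp}
M[Z]\geq 0\ \text{ for all } Z\in\mathbb{R}^{\ell\times k}
\text{ with } N[Z]=0.
\end{equation}
The following is \cite[Thm.~1]{vanWaarde2021}. Here $N_{22}^+$ is the
Moore-Penrose pseudo-inverse of $N_{22}$.

\begin{theorem}[Matrix Finsler's lemma]\label{t:main}
Suppose that
\begin{enumerate}
\item $M_{12}=0$ and $M_{22}\leq 0$;
\item $N_{22}\leq 0$ and $N_{11}=N_{12}N_{22}^+N_{12}^\top$;
\item some $G\in\mathbb{R}^{\ell\times k}$ satisfies
$N_{22}G=N_{12}^\top$ and $M_{11}+G^\top M_{22}G>0$.
\end{enumerate}
Then \eqref{imp} holds if and only if $M-\alpha N\geq 0$ for some
$\alpha\in\mathbb{R}$.
\end{theorem}

\subsection{Problem formulation}

We look for a direct way to read off a multiplier $\alpha$. The scalar case
indicates what to expect. Take
\begin{equation}\label{example}
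M=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
N=-\begin{bmatrix}g^2&g\\g&1\end{bmatrix}.
\end{equation}
The only solution of $N[Z]=0$ is $Z=-g$, so \eqref{imp} means $g^2\leq 1$.
Since $\det(M-\alpha N)=\alpha(1-g^2)-1$, the least multiplier is
$1/(1-g^2)$ if $g^2<1$, and there is none if $g^2=1$. The multiplier should
thus be inversely proportional to the margin in Assumption~3).

\section{Proof of the matrix Finsler's lemma}
\label{sec:proof}

We need two standard facts.

\begin{lemma}\label{l:facts}
\begin{enumerate}
\item[(a)] If $q(y)=y^\top Qy$ with $Q\geq 0$, and $0<\varepsilon<1$, then
for all vectors $a$ and $b$,
$$
q(a+b)\leq\frac{q(a)}{1-\varepsilon}+\frac{q(b)}{\varepsilon}.
$$
\item[(b)] If $A$ is symmetric, $B\geq 0$ and $\ker B\subseteq\ker A$, then
$A\leq cB$ for all sufficiently large $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is convexity of $q$ at the points $a/(1-\varepsilon)$ and
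$b/\varepsilon$, with weights $1-\varepsilon$ and $\varepsilon$. For (b),
both quadratic forms depend only on the component in $(\ker B)^\perp$, and
on that subspace $B$ is positive definite.
\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{t:main}:}
The ``if'' part holds because $M[Z]=(M-\alpha N)[Z]$ whenever $N[Z]=0$.

For the ``only if'' part, put $Q:=-M_{22}\geq 0$ and $R:=-N_{22}\geq 0$,
with quadratic forms $q$ and $r$. Assumptions 2) and 3) give
$N_{12}^\top=-RG$ and $N_{11}=G^\top N_{22}N_{22}^+N_{22}G=-G^\top RG$,
that is,
\begin{equation}\label{factor}
N=-\begin{bmatrix}G&I\end{bmatrix}^\top R\begin{bmatrix}G&I\end{bmatrix}.
\end{equation}

Let $\xi\in\ker R$ and let $e\in\mathbb{R}^k$ be a unit vector. By
\eqref{factor}, $Z=t\xi e^\top-G$ solves $N[Z]=0$ for every
$t\in\mathbb{R}$. Hence $e^\top M[Z]e\geq 0$, which reads
$q(t\xi-Ge)\leq e^\top M_{11}e$. Letting $t\to\infty$ gives $q(\xi)=0$, so
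$Q\xi=0$. By Lemma~\ref{l:facts}(b) and the strict inequality in
Assumption~3), there are $c\geq 0$ and $\varepsilon\in(0,1)$ with
\begin{equation}\label{constants}
Q\leq cR,\qquad G^\top QG\leq(1-\varepsilon)M_{11}.
\end{equation}

Now let $x\in\mathbb{R}^k$ and $y\in\mathbb{R}^\ell$. Applying
Lemma~\ref{l:facts}(a) to $y=-Gx+(Gx+y)$ yields
\begin{equation}\label{key}
\begin{aligned}
q(y)&\leq\frac{q(Gx)}{1-\varepsilon}+\frac{q(Gx+y)}{\varepsilon}\\
&\leq x^\top M_{11}x+\frac{c}{\varepsilon}\,r(Gx+y).
\end{aligned}
\end{equation}
By \eqref{factor} and $M_{12}=0$, this says that
$M-\frac{c}{\varepsilon}N\geq 0$. \hfill$\blacksquare$
\medskip

The proof shows that $\alpha=c/\varepsilon$ is a multiplier for any
$c\geq 0$ and $\varepsilon\in(0,1)$ satisfying \eqref{constants}. In example
\eqref{example} with $0<g^2<1$, the choice $c=1$, $\varepsilon=1-g^2$ gives
exactly the least multiplier.

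The factorization \eqref{factor} also explains the hypotheses. It shows that
Assumptions 2) and 3) make $N\leq 0$ and $N[-G]=0$, while $M[-G]>0$.
Conversely, if $N\leq 0$ and $N[-G]=0$, then $N$ annihilates the columns of
$\begin{bmatrix}I&-G^\top\end{bmatrix}^\top$. This gives
$N_{12}^\top=N_{22}G$ and $N_{11}=N_{12}G=N_{12}N_{22}^+N_{12}^\top$. Given
Assumption~1), the other two assumptions therefore say precisely that
$N\leq 0$ and that $M[Z]>0$ at one solution of $N[Z]=0$.

\section{Relaxing the assumptions}
\label{sec:ext}

The same argument handles a linear term and a singular $M[-G]$. The ``if''
part of the next theorem is the extension in \cite[Sec.~4]{vanWaarde2023}.
The necessity of a kernel condition is known in greater generality
\cite{Anstreicher2000,Meijer2024}. We include the result for the sake of its
proof.

\begin{theorem}\label{t:ext}
Suppose that $M_{22}\leq 0$, that Assumption~2) holds, and that
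$M_{22}F=M_{12}^\top$ and $N_{22}G=N_{12}^\top$ for some $F$ and $G$. Put
$S:=M_{11}-F^\top M_{22}F$ and $\Theta:=M[-G]$. Then $M-\alpha N\geq 0$ for
some $\alpha\in\mathbb{R}$ if and only if \eqref{imp} holds and
$\ker\Theta\subseteq\ker S$.
\end{theorem}

\begin{proof}
Define $Q,R,q,r$ as before, and note that \eqref{factor} still holds. The
quadratic form of $M$ at $(x,y)$ is now $x^\top Sx-q(Fx+y)$. In particular,
$$
\Theta=S-(F-G)^\top Q(F-G).
$$

We start with the ``if'' part. For $\xi\in\ker R$ and a unit vector $e$, the
choice $Z=t\xi e^\top-G$ in \eqref{imp} gives
$q(t\xi+(F-G)e)\leq e^\top Se$ for all $t$. As before, $Q\xi=0$, and so
$Q\leq cR$ for some $c\geq 0$. The choice $Z=-G$ gives $\Theta\geq 0$. By
Lemma~\ref{l:facts}(b), $\varepsilon S\leq\Theta$ for some
$\varepsilon\in(0,1)$, that is, $(F-G)^\top Q(F-G)\leq(1-\varepsilon)S$.
Lemma~\ref{l:facts}(a) then yields
\begin{align*}
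q(Fx+y)&\leq\frac{q((F-G)x)}{1-\varepsilon}+\frac{q(Gx+y)}{\varepsilon}\\
&\leq x^\top Sx+\frac{c}{\varepsilon}\,r(Gx+y)
\end{align*}
for all $x$ and $y$. Hence $M-\frac{c}{\varepsilon}N\geq 0$.

For the ``only if'' part, let $M-\alpha N\geq 0$. Then \eqref{imp} holds as
in Theorem~\ref{t:main}. Take $x\in\ker\Theta$ and let $v$ be the column
vector with blocks $x$ and $-Gx$. We have $Nv=0$ by \eqref{factor}, so
$v^\top(M-\alpha N)v=x^\top\Theta x=0$. Semidefiniteness implies
$Mv=(M-\alpha N)v=0$, and therefore
$Sx=\begin{bmatrix}I&-F^\top\end{bmatrix}Mv=0$.
\end{proof}

\section{A multiplier for exact data}
\label{sec:data}

Finally, we return to the problem that motivated the lemma. Let
$X_-,X_+\in\mathbb{R}^{n\times T}$ and $U_-\in\mathbb{R}^{m\times T}$ be
state and input data satisfying
\begin{equation}\label{data}
X_+=A_sX_-+B_sU_-
\end{equation}
for unknown $A_s$ and $B_s$. By \cite{vanWaarde2020}, a single state
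feedback stabilizes all systems consistent with the data if and only if
there is a $Y$ such that $X_-Y=I$ and $X_+Y$ is Schur stable. The LMI
condition of \cite[Thm.~2]{vanWaarde2021} comes from applying
Theorem~\ref{t:main} to
$$
M=\begin{bmatrix}P-\beta I&0\\0&-Q\end{bmatrix},\quad
N=-\begin{bmatrix}X_+\\-D\end{bmatrix}
\begin{bmatrix}X_+\\-D\end{bmatrix}^\top,
$$
where $P>0$ is a Lyapunov matrix, $\beta>0$, $K$ is a feedback gain, and
$$
Q=\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top,
\qquad D=\begin{bmatrix}X_-\\U_-\end{bmatrix}.
$$
Our proof provides the multiplier in terms of the data and $Y$.

\begin{proposition}
Suppose that \eqref{data} holds, $X_-Y=I$ and $X_+Y$ is Schur stable. Let
$K=U_-Y$ and $\beta=\frac12$, and let $P$ solve
$P-(X_+Y)P(X_+Y)^\top=I$. Then $M-\alpha N\geq 0$ for
$$
\alpha=2\,\lambda_{\max}(P)\,\lambda_{\max}(YPY^\top).
$$
\end{proposition}

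\begin{proof}
By \eqref{data}, the factorization \eqref{factor} holds with $R=DD^\top$ and
$G=-\begin{bmatrix}A_s&B_s\end{bmatrix}^\top$. Since $Q=DYPY^\top D^\top$,
we have $Q\leq cR$ for $c=\lambda_{\max}(YPY^\top)$. Stability of $X_+Y$
gives $P\geq I$, so $\varepsilon:=1/(2\lambda_{\max}(P))$ lies in $(0,1)$.
As $\varepsilon P\leq\frac12 I$,
$$
G^\top QG=P-I\leq(1-\varepsilon)(P-\tfrac12 I).
$$
Thus \eqref{constants} holds, and \eqref{key} proves the claim.
\end{proof}

\begin{thebibliography}{10}

\bibitem{DePersis2020}
C.~De~Persis and P.~Tesi, ``Formulas for data-driven control: Stabilization,
optimality, and robustness,'' \emph{IEEE Transactions on Automatic Control},
vol.~65, no.~3, pp. 909--924, 2020.

\bibitem{vanWaarde2020}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data
informativity: a new perspective on data-driven analysis and control,''
\emph{IEEE Transactions on Automatic Control}, vol.~65, no.~11,
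pp. 4753--4768, 2020.

\bibitem{vanWaarde2022}
H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to
feedback controllers: Nonconservative design via a matrix S-lemma,''
\emph{IEEE Transactions on Automatic Control}, vol.~67, no.~1, pp. 162--175,
2022.

\bibitem{vanWaarde2021}
H.~J. van Waarde and M.~K. Camlibel, ``A matrix Finsler's lemma with
applications to data-driven control,'' \emph{arxiv.org/abs/2103.13461},
2021.

\bibitem{Finsler1936}
P.~Finsler, ``\"Uber das Vorkommen definiter und semidefiniter Formen in
Scharen quadratischer Formen,'' \emph{Commentarii Mathematici Helvetici},
vol.~9, pp. 188--192, 1936.

\bibitem{vanWaarde2023}
H.~J. van Waarde, M.~K. Camlibel, J.~Eising, and H.~L. Trentelman,
``Quadratic matrix inequalities with applications to data-based control,''
\emph{SIAM Journal on Control and Optimization}, vol.~61, no.~4,
pp. 2251--2281, 2023.

\bibitem{Meijer2024}
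T.~J. Meijer, K.~J.~A. Scheres, S.~van den Eijnden, T.~Holicki, C.~W.
Scherer, and W.~P.~M.~H. Heemels, ``A unified non-strict Finsler lemma,''
\emph{IEEE Control Systems Letters}, vol.~8, pp. 1955--1960, 2024.

\bibitem{Anstreicher2000}
K.~M. Anstreicher and M.~H. Wright, ``A note on the augmented Hessian when
the reduced Hessian is semidefinite,'' \emph{SIAM Journal on Optimization},
vol.~11, no.~1, pp. 243--253, 2000.

\bibitem{Petersen1987}
I.~R. Petersen, ``A stabilization algorithm for a class of uncertain linear
systems,'' \emph{Systems \& Control Letters}, vol.~8, no.~4, pp. 351--357,
1987.

\bibitem{Bisoffi2022}
A.~Bisoffi, C.~De~Persis, and P.~Tesi, ``Data-driven control via Petersen's
lemma,'' \emph{Automatica}, vol.~145, p.~110537, 2022.

\end{thebibliography}

\end{document}
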